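# A Short Proof of Subsequential Global Convergence of Modified Multiplicative Update Rules for Nonnegative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract** Takahashi, Katayama, Seki and Takeuchi proved that multiplicative update rules for nonnegative matrix factorization, modified to keep all entries at or above a constant $\epsilon>0$, generate sequences that have limit points, all of which are stationary for the problem with that lower bound. They assume a continuously differentiable error function and auxiliary function with matching gradients. The auxiliary function is separable and strictly convex in each entry, and its minimizers are continuous and grow sublinearly. This paper gives a short, self-contained proof of their theorem. Earlier arguments use the uniqueness of the minimizers to show that an update does not move a limit point. We omit that step and treat both factors by one argument in a single real variable. The proof uses neither Zangwill's theorem, nor the continuity of the update rule, nor the strictness of the convexity, nor the assumption on the gradients.

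**Keywords** Nonnegative matrix factorization · Multiplicative update rule · Auxiliary function · Global convergence

**Mathematics Subject Classification (2010)** 90C30 · 90C26 · 15A23

## 1 Introduction

Nonnegative matrix factorization (NMF) [9] approximates a nonnegative matrix by a product of two smaller nonnegative matrices. The factors are usually found by minimizing an error function, often with the multiplicative updates of Lee and Seung [6]. These improve the two factors in turn, each time minimizing an auxiliary function that lies above the error. Yang and Oja [14] derived rules of this kind for a large family of divergences.

Such a rule never increases the error, but this does not tell us where the iterates go, and the formulas can break down when entries vanish. Gillis and Glineur [1] therefore kept every entry at or above a constant $\epsilon>0$. For the Euclidean distance and the I-divergence, Takahashi and Hibi [12] showed that the modified iterates have limit points and that all of them are stationary for the problem with this lower bound.

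Takahashi, Katayama, Seki and Takeuchi [13, Theorem 1] extended this result to every smooth error function with a smooth, separable auxiliary function that has matching gradients, is strictly convex in each entry, and has continuous minimizers of sublinear growth. Their proof rests on Zangwill's theorem [15] and six lemmas. Shorter arguments are available from the theory of block majorization-minimization [11, 16]. All of these proofs share one step. They use the uniqueness of the minimizers to show that, in the limit, an update does not move the point. This lets them pass from one factor to the other.

In this paper, we prove the theorem of [13] in full without that step. Each iterate after the first is the end of an update of one factor and the start of an update of the other. In the limit, an update no longer decreases the error, so the auxiliary function touches the error at both ends of the update and is minimized at both. Hence both ends are stationary with respect to the factor being updated, and there is no need to show that they coincide.

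Section 2 fixes the notation. Section 3 states the theorem, compares our argument with earlier ones, and gives the proof. Section 4 records which assumptions the proof makes unnecessary, and Section 5 concludes.

## 2 NMF and Multiplicative Update Rules

### 2.1 NMF Optimization Problem

Let $X$ be a nonnegative $m\times n$ matrix. We look for nonnegative matrices $W$ and $H$, of sizes $m\times r$ and $r\times n$, that solve

$$\text{minimize } D(W,H)\quad\text{subject to } W\ge 0,\ H\ge 0, \tag{1}$$

where the error function $D$ measures how far $WH$ is from $X$. We regard $Z=(W,H)$ as a vector with $N=r(m+n)$ entries $z_p$, and write $\partial_p$ for $\partial/\partial z_p$. Only the values of $D$ on the open orthant $\mathcal P=(0,\infty)^N$ will matter, and we take them to be finite.

### 2.2 Multiplicative Update Rules

**Definition 1 (Auxiliary Function)** We call $\bar D:\mathcal P\times\mathcal P\to\mathbb R$ an auxiliary function of $D$ if, for all $Z,\widetilde Z\in\mathcal P$,

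$$\bar D(Z,\widetilde Z)\ge D(Z),\qquad \bar D(Z,Z)=D(Z). \tag{2}$$

A multiplicative update takes the current point as $\widetilde Z$ and minimizes $\bar D(\cdot,\widetilde Z)$ over one factor. The minimizing entries are denoted by $f_{ik}(\widetilde Z)$ for $W$ and by $g_{kj}(\widetilde Z)$ for $H$. For instance, the Euclidean rule of [6] has $f_{ik}(W,H)=W_{ik}(XH^{\mathrm T})_{ik}/(WHH^{\mathrm T})_{ik}$.

### 2.3 Modified Multiplicative Update Rules

Fix $\epsilon>0$ and put $\mathcal F_\epsilon=[\epsilon,\infty)^N$. With the modification of [1], the rule reads

$$W^{(l+1)}_{ik}=\max\bigl(\epsilon,f_{ik}(W^{(l)},H^{(l)})\bigr),\qquad H^{(l+1)}_{kj}=\max\bigl(\epsilon,g_{kj}(W^{(l+1)},H^{(l)})\bigr), \tag{3}$$

and (1) is replaced by

$$\text{minimize } D(Z)\quad\text{subject to } Z\in\mathcal F_\epsilon. \tag{4}$$

A point $Z\in\mathcal F_\epsilon$ is *stationary* for (4) if, for every $p$,

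$$\partial_pD(Z)\ge 0,\quad\text{with equality if } z_p>\epsilon. \tag{5}$$

These are conditions (14)–(17) of [13], written entry by entry.

## 3 Global Convergence of Modified Multiplicative Update Rules

### 3.1 Problem Setting and Main Result

The following definition and assumptions are those of [13], in our notation.

**Definition 2 (Global Convergence)** Rule (3) is globally convergent if, from every starting point in $\mathcal F_\epsilon$, the sequence $(W^{(l)},H^{(l)})$ has a limit point and all its limit points are stationary for (4).

**Assumption 1** $D\in C^1(\mathcal P)$ and $\bar D\in C^1(\mathcal P\times\mathcal P)$.

**Assumption 2** At each $Z\in\mathcal P$, the functions $\bar D(\cdot,Z)$ and $D$ have the same gradient.

**Assumption 3** The auxiliary function has three further properties.

1. It splits as
$$\bar D(Z,\widetilde Z)=\sum_{ijk}\bar D^1_{ijk}(W_{ik},H_{kj},\widetilde Z)+\bar D^2(\widetilde Z).$$
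2. For every $\widetilde Z\in\mathcal P$, the functions
$$u_{ik}(x)=\sum_j\bar D^1_{ijk}(x,\widetilde H_{kj},\widetilde Z),\qquad v_{kj}(x)=\sum_i\bar D^1_{ijk}(\widetilde W_{ik},x,\widetilde Z)$$
are strictly convex on $(0,\infty)$ and attain their minima there, at $f_{ik}(\widetilde Z)$ and $g_{kj}(\widetilde Z)$ respectively.
3. Write $f_p$ for the function $f_{ik}$ or $g_{kj}$ that belongs to entry $p$. Each $f_p$ is continuous on $\mathcal P$, and for each $\epsilon>0$ there are constants $c_p>0$ and $\phi_p<1$ with
$$f_p(Z)\le c_p z_p^{\phi_p}\qquad(Z\in\mathcal F_\epsilon). \tag{6}$$

**Theorem 1 (Takahashi et al. [13, Theorem 1])** If $D$ and its auxiliary function $\bar D$ satisfy Assumptions 1–3, then rule (3) is globally convergent for every $\epsilon>0$.

The proof is in Section 3.3. The finite termination result of [13, Theorem 2] follows at once.

**Corollary 1** Let Assumptions 1–3 hold and let $\epsilon,\delta_1,\delta_2>0$. From any starting point in $\mathcal F_\epsilon$, rule (3) reaches in finitely many iterations a point at which, for every $p$, we have $\partial_pD\ge-\delta_1$, and $\partial_pD>\delta_1$ implies $z_p\le\epsilon+\delta_2$.

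*Proof* At a stationary limit point, each $p$ satisfies either $\partial_pD=0$, or $\partial_pD>0$ and $z_p=\epsilon$. Since $\nabla D$ is continuous, every iterate close enough to that point passes the test. □

### 3.2 Relation to Existing Work

Every proof discussed here needs two elementary facts: the iterates are bounded, and each update minimizes the auxiliary function over one factor. The first is due to Katayama, Takahashi and Takeuchi [5], and the second is part of [13, Lemma 4]. Both are proved from scratch below. The proofs differ in how they get from these facts to stationarity.

The proof in [13] shows that the update map is continuous, that the stationary points are exactly the points left fixed by both updates, and that the error decreases strictly at all other points. It then applies Zangwill's theorem. Writing out that theorem for this case removes the citation, but continuity, uniqueness and the fixed-point argument remain.

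One can instead use the theorem of Razaviyayn, Hong and Luo [11, Theorem 2], as Hien and Gillis [3] and Hood and Schein [4] do for rules with a lower bound $\epsilon$. That theorem requires unique minimizers in every block, or in all blocks but one. Its proof uses them to show that consecutive iterates have the same limit.

The shortest complete argument of this type that we know, and the closest to ours, is that of Zhao and Tan [16, Theorem 1]. It is written for regularized NMF, but it carries over to (4) given the two facts above. It has five steps:

1. Pass to the limit along a subsequence of iterates and along their predecessors.
2. Show that both limits minimize the same auxiliary function.
3. Conclude from strict convexity that the two limits are equal.
4. Treat the other factor by symmetry.
5. Apply the assumed agreement of the gradients.

We keep step 1, drop steps 2–4, and replace step 5 by the fact that a nonnegative differentiable function has zero derivative at an interior zero. Table 1 summarizes the comparison.

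**Table 1** Ingredients used to prove that limit points are stationary.

| Ingredient | [13] | [11, 16] | Section 3.3 |
|---|---|---|---|
| Zangwill's theorem | yes | no | no |
| Continuity of the update map | yes | no | no |
| Uniqueness of minimizers | yes | yes | no |
| Showing that an update leaves the limit in place | yes | yes | no |
| Agreement of gradients as a hypothesis | yes | yes | no |

The ideas behind this shortcut have precedents. Grippo and Sciandrone [2, Corollary 2] showed that exact minimization over two blocks needs no uniqueness, and we borrow their device of using the updates on both sides of an iterate. That a smooth auxiliary function satisfies Assumption 2 automatically is noted in [11, Propositions 1 and 2]. Mairal [8] used the smallness of the gap $\bar D-D$ at the new iterate to bound its gradient, assuming that this gradient is Lipschitz continuous. Li, Balzano, Needell and Lyu [7, Theorem 3.2] treat two blocks, on manifolds and with inexact updates, when the objective has a Lipschitz gradient and the auxiliary functions have Lipschitz gradients or are proximal. Assumption 1 provides no Lipschitz bounds.

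Our contribution is to compare derivatives only after taking the limit, at a point of contact that need not be the point $\widetilde Z$ at which the auxiliary function is built. No gradient estimate is then required, and one pair of inequalities serves both factors.

### 3.3 Proof of Theorem 1

We list the two halves of each iteration separately:

$$Z_{2l}=(W^{(l)},H^{(l)}),\qquad Z_{2l+1}=(W^{(l+1)},H^{(l)}).$$

*Step $s$* takes $Z_s$ to $Z_{s+1}$. It replaces each entry $p$ of one factor by $\max(\epsilon,f_p(Z_s))$. Let $S_s$ be the set of points of $\mathcal F_\epsilon$ that agree with $Z_s$ in the other factor. It contains both $Z_s$ and $Z_{s+1}$.

**Lemma 1** Under Assumption 3, all the $Z_s$ lie in a cube $[\epsilon,M]^N$.

*Proof* Since $\phi_p<1$, a large enough $M$ bounds the entries of $Z_0$ and satisfies $c_p\max(\epsilon^{\phi_p},M^{\phi_p})\le M$ for all $p$. Power functions are monotone, so (6) gives $f_p\le M$ on $[\epsilon,M]^N$. Hence no step leaves the cube. □

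**Lemma 2** Under Assumption 3, $Z_{s+1}$ minimizes $\bar D(\cdot,Z_s)$ over $S_s$.

*Proof* On $S_s$, this function equals a constant plus $\sum_{ik}u_{ik}(W_{ik})$ or $\sum_{kj}v_{kj}(H_{kj})$, with $\widetilde Z=Z_s$. A convex function with a minimum at $f$ is nondecreasing to the right of $f$, so its minimum over $[\epsilon,\infty)$ is attained at $\max(\epsilon,f)$. □

*Proof of Theorem 1* Limit points exist by Lemma 1. Let $Z^*$ be one, say $Z_t\to Z^*$ along an infinite set of indices $t\ge1$. By (2) and Lemma 2,

$$D(Z_{s+1})\le\bar D(Z_{s+1},Z_s)\le\bar D(Y,Z_s)\qquad(Y\in S_s). \tag{7}$$

For $Y=Z_s$ the right side is $D(Z_s)$. Thus the whole sequence $D(Z_s)$ is nonincreasing, and so it tends to $D(Z^*)$.

Fix an entry $p$, and let $Z[x]$ denote $Z$ with that entry replaced by $x$. For each $t$, one of the steps $t-1$ and $t$ updates entry $p$; call it $s$. Then $Z_t$ is $Z_s$ or $Z_{s+1}$. In either case, (2) and (7) with $Y=Z_s$ and $Y=Z_t[x]$ give

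$$\bar D(Z_t,Z_s)\le D(Z_s),\qquad D(Z_{s+1})\le\bar D(Z_t[x],Z_s)\qquad(x\ge\epsilon).$$

By Lemma 1, we may thin out the indices $t$ so that $Z_s$ tends to some $\widetilde Z\in\mathcal F_\epsilon$. In the limit,

$$\bar D(Z^*,\widetilde Z)\le D(Z^*)\le\bar D(Z^*[x],\widetilde Z)\qquad(x\ge\epsilon). \tag{8}$$

For $x>0$, put $d(x)=D(Z^*[x])$ and $\bar d(x)=\bar D(Z^*[x],\widetilde Z)$, and let $x^*=z^*_p$. By (2) and (8), the function $\bar d-d$ is nonnegative on $(0,\infty)$ and vanishes at $x^*$. Therefore $\partial_pD(Z^*)=d'(x^*)=\bar d'(x^*)$. By (8) again, $x^*$ minimizes $\bar d$ over $[\epsilon,\infty)$, so $\bar d'(x^*)\ge0$, with equality if $x^*>\epsilon$. This is (5). □

## 4 Application of the Proof under Weaker Assumptions

Section 3.3 never uses Assumption 2, the continuity of $f_p$, or the strictness of the convexity. Theorem 1 therefore remains true when the first two are deleted and "strictly convex" is replaced by "convex", with $f_p$ any choice of minimizer that satisfies (6). More generally, the same argument proves the following.

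**Theorem 2** Let $\epsilon>0$. Suppose that $D$ and its auxiliary function $\bar D$ are continuous, and that $D$ and every $\bar D(\cdot,\widetilde Z)$ have partial derivatives throughout $\mathcal P$. Let $(Z_s)$ be a bounded sequence in $\mathcal F_\epsilon$ whose steps update $W$ and $H$ alternately, with $Z_{s+1}$ any minimizer of $\bar D(\cdot,Z_s)$ over $S_s$. Then every limit point of $(Z_s)$ is stationary for (4).

*Proof* The conclusions of Lemmas 1 and 2 are now hypotheses. The rest of the proof of Theorem 1 uses only (2), continuity, and the existence of $d'$ and $\bar d'$. □

The step that we omitted is false in this generality, so our proof is not an abbreviation of those in [11, 13, 16]. A degenerate example shows this. Take $D=\bar D=0$, $f_p(Z)=2/z_p$ and $\epsilon=1$, and start with all entries equal to $1$. Assumptions 1–3 hold except for the strictness of the convexity. Every entry alternates between $1$ and $2$, so no limit point is fixed and the step lengths do not tend to zero.

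Our argument does rely on there being only two factors, since the two steps adjacent to an iterate must together update every entry. With three blocks, even exact cyclic minimization of a continuously differentiable function can have nonstationary limit points [10]. For more than two blocks, the results of [11], which assume uniqueness, remain available.

## 5 Conclusions

We have proved the global convergence theorem of [13] from an invariant cube, one descent inequality, and the first-order condition for a minimum in one variable. The proof shows that Assumption 2, the continuity of the update rule and the strictness of the convexity can all be dropped. As in [13], the conclusion concerns limit points and the problem with $\epsilon>0$. We make no claim about convergence of the whole sequence or about the case $\epsilon=0$.
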